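# Under Contiguity, Honest Confidence Sets Around Sparse Estimators Are Large: A One-Inequality Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher showed that, under a contiguity assumption, a confidence set that contains a sparse estimator and has positive asymptotic minimal coverage probability cannot have diameter of order $n^{-1/2}$ uniformly in the parameter. We prove his theorem, including its directional form, from one finite-sample inequality. The local alternatives are his, so the proof shortens his argument and is not a new method. The directional bound turns out not to require that the set contain the estimator. We also characterize the estimators for which this bound holds.

## 1 Sparsity and the "Oracle" Property

For each $n$, let $\{P_{n,\theta}:\theta\in\mathbb R^k\}$ be a family of probability measures on a sample space, and let $\hat\theta_n$ be a measurable map from that space to $\mathbb R^k$. Call $\hat\theta_n$ *sparse* if $P_{n,\theta}(\hat\theta_{n,i}=0)\to1$ for all $\theta$ and $i$ with $\theta_i=0$. Consistent model selection produces such estimators, as do suitably tuned thresholding and penalization.

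Many sparse estimators also have the "oracle" property of Fan and Li (2001): at each fixed $\theta$, their limit distribution is the one that would be obtained if the zeros of $\theta$ were known. Pötscher (2009) proved that, under contiguity, this apparent gain is paid for in the size of confidence sets. Our aim is to prove his result with as little apparatus as possible.

## 2 A Simple Example

Let $\bar Y$ be the mean of $n$ independent $N(\theta,1)$ observations. Hodges' estimator is $\hat\theta_n=\bar Y\mathbf 1(|\bar Y|>c_n)$, where $c_n\to0$ and $\sqrt n\,c_n\to\infty$. Consider the interval $C_n=[\hat\theta_n-a_n,\hat\theta_n+b_n]$ with constants $a_n,b_n\ge0$.

A value $\theta>b_n$ can be covered only if $\hat\theta_n\ne0$. Letting $\theta\downarrow b_n$ and writing $\Phi$ for the standard normal distribution function, we get

$$\inf_\theta P_{n,\theta}(\theta\in C_n)\le\Phi\big(\sqrt n(b_n-c_n)\big)+\Phi\big(-\sqrt n(b_n+c_n)\big).$$

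The last term tends to zero. Minimal coverage of at least $\delta\in(0,1)$ therefore forces

$$b_n\ge c_n+n^{-1/2}\Phi^{-1}(\delta)+o(n^{-1/2}),$$

and in particular $\sqrt n\,b_n\to\infty$.

We have only compared the coverage probability with the probability of $\{\hat\theta_n\neq0\}$. Yet the bound agrees, up to $o(n^{-1/2})$, with the half-length of the shortest such interval, which Pötscher and Schneider (2010, equation (10)) obtain from the exact minimal coverage probability. The same comparison proves the general theorem.

## 3 Comments on Earlier Work

For Hodges' estimator, the interval suggested by the "oracle" property has minimal coverage tending to zero; see Kale (1985), Beran (1992) and Kabaila (1995).

Leeb and Pötscher (2008, Theorem 2.1) used contiguity to show that a sparse estimator still vanishes with probability tending to one under $\theta_n=\gamma/\sqrt n$, and deduced lower bounds for its maximal risk. Pötscher (2009) applied this device to confidence sets, and we take it from these two papers. Theorems 1 and 2 below are his Theorems 2 and 9. (Numbers in citations refer to the arXiv versions.)

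Bounding the diameter of a confidence set from below by an estimation error is also a known idea; see Robins and van der Vaart (2006, Section 6) and display (15) of Pötscher (2009).

The simplest earlier proof of Theorem 1 that I know is Pötscher's own. It is already short, so the gain here is modest. The steps that are removed are listed after the proof.

## 4 Results

The assumption on the model is

$$P_{n,\gamma/\sqrt n}\ \text{ is contiguous with respect to }\ P_{n,0}\quad\text{for each }\gamma\in\mathbb R^k. \tag{1}$$

This means that $P_{n,0}(B_n)\to0$ implies $P_{n,\gamma/\sqrt n}(B_n)\to0$ for measurable sets $B_n$.

A *random set* $C_n$ is a data-dependent subset of Euclidean space such that $\{x\in C_n\}$ is measurable for each point $x$. It is *based on* $\hat\theta_n$ if

$$P_{n,\theta}(\hat\theta_n\in C_n)=1\quad\text{for all }\theta\in\mathbb R^k. \tag{2}$$

Its size is measured by the Euclidean diameter, or by its extent from a point $a$ along a unit vector $e$:

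$$\operatorname{ext}(C,a,e)=\sup\{\lambda\ge0:a+\lambda e\in C\},\qquad\sup\emptyset=0.$$

As in Pötscher (2009), the probability of a nonmeasurable set is its inner probability.

**Theorem 1** (Pötscher). *Assume (1). Let $\hat\theta_n$ be sparse, let the random sets $C_n$ satisfy (2), and put*

$$\delta=\liminf_{n\to\infty}\inf_{\theta\in\mathbb R^k}P_{n,\theta}(\theta\in C_n).$$

*For all $t\ge0$ and all unit vectors $e\in\mathbb R^k$,*

$$\liminf_{n\to\infty}\sup_{\theta\in\mathbb R^k}P_{n,\theta}\big(\sqrt n\operatorname{diam}(C_n)\ge t\big)\ge\delta, \tag{3}$$

$$\liminf_{n\to\infty}\sup_{\theta\in\mathbb R^k}P_{n,\theta}\big(\sqrt n\operatorname{ext}(C_n,\hat\theta_n,e)\ge t\big)\ge\delta. \tag{4}$$

**Proof.** Put $\theta_n=te/\sqrt n$. If $\theta_n\in C_n$ and $\hat\theta_n=0$, then $\operatorname{ext}(C_n,\hat\theta_n,e)\ge t/\sqrt n$ by definition. Hence

$$P_{n,\theta_n}\big(\sqrt n\operatorname{ext}(C_n,\hat\theta_n,e)\ge t\big)\ \ge\ P_{n,\theta_n}(\theta_n\in C_n)-P_{n,\theta_n}(\hat\theta_n\ne0). \tag{5}$$

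Sparsity gives $P_{n,0}(\hat\theta_n\ne0)\to0$, so the last term tends to zero by (1). This proves (4). Under (2), the diameter is almost surely at least the extent, which gives (3). ∎

**Comparison with the original proof.** Pötscher splits the coverage probability at $\gamma/\sqrt n$ into two terms and uses (2) to insert the event $\{\hat\theta_n\in C_n\}$ into one of them. He disposes of the other term in the limit, bounds the remaining triple intersection, and converts $\gamma\ne0$ into a length and a direction. Here the split, the insertion and the conversion are replaced by the single inequality (5). This has three consequences.

- Condition (2) is not used for (4), so **(4) holds for arbitrary random sets**.
- The right side of (5) involves only measurable events. The possibly nonmeasurable event $\{\hat\theta_n\in C_n\}$ does not enter the proof of (4).
- Inequality (5) holds for every $n$, every $t\ge0$, every model and every estimator. Sparsity and contiguity serve only to make its last term small.

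**Extensions.** The extensions in Pötscher (2009, Remarks 4–7) need only a different choice of the parameter at which (5) is applied.

- With a nuisance parameter, hold it fixed at a value where contiguity and sparsity hold.
- For confidence sets for $A\theta$ based on $A\hat\theta_n$, with $A$ of full row rank, take $\theta_n=\gamma/\sqrt n$ where $A\gamma=te$.
- If the parameter space merely contains a neighborhood of $0$, it contains $\theta_n$ for large $n$.
- If $v_n>0$ and $P_{n,\gamma/v_n}(\hat\theta_n\ne0)\to0$ for every $\gamma$, take $\theta_n=te/v_n$. Then (3) and (4) hold with $v_n$ in place of $\sqrt n$.

The proof uses one fact about the estimator: under $\theta_n$, the scaled error $\sqrt n(\theta_n-\hat\theta_n)$ equals $te$ with probability tending to one. The next result, which is not needed for either theorem, shows that a fact of this kind is necessary.

**Proposition.** *Fix a unit vector $e$ and any sequence of estimators $\hat\theta_n$. Neither sparsity nor (1) is assumed. Let $R_t=\{\lambda e:\lambda\ge t\}$. The following are equivalent.*

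*(a) Inequality (4) holds for every $t\ge0$ and every sequence of random sets satisfying (2), where $\delta$ is the asymptotic minimal coverage probability of that sequence.*

*(b) For every $t\ge0$,*

$$p_n(t):=\sup_{\theta\in\mathbb R^k}P_{n,\theta}\big(\sqrt n(\theta-\hat\theta_n)\in R_t\big)\to1.$$

**Proof.** Assume (b). If $\theta\in C_n$ and $\sqrt n(\theta-\hat\theta_n)\in R_t$, then $\sqrt n\operatorname{ext}(C_n,\hat\theta_n,e)\ge t$. Thus

$$\sup_\theta P_{n,\theta}\big(\sqrt n\operatorname{ext}(C_n,\hat\theta_n,e)\ge t\big)\ge\inf_\theta P_{n,\theta}(\theta\in C_n)-\big(1-p_n(t)\big),$$

and (a) follows.

Assume (a). Since $p_n(t)$ is nonincreasing in $t$, we may take $t>0$. Choose an infinite set $N$ of indices along which $p_n(t)$ converges to $p=\liminf_n p_n(t)$. Define

$$C_n=\{x\in\mathbb R^k:\sqrt n(x-\hat\theta_n)\notin R_t\}\quad\text{for }n\in N,$$

and $C_n=\mathbb R^k$ otherwise. These are random sets, and they contain $\hat\theta_n$ because $t>0$.

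Their minimal coverage probability is $1-p_n(t)$ for $n\in N$ and $1$ otherwise, so $\delta=1-p$. For $n\in N$ we have $\sqrt n\operatorname{ext}(C_n,\hat\theta_n,e)=t$ identically. Applying (4) with $t+1$ in place of $t$ gives $0\ge1-p$. Hence $p=1$. ∎

## 5 Partially Sparse Estimators

Write $\theta=(\alpha',\beta')'$ with $\beta\in\mathbb R^{k_\beta}$, and partition $\hat\theta_n$ in the same way. Call $\hat\theta_n$ *partially sparse* if $P_{n,\theta}(\hat\beta_{n,i}=0)\to1$ for all $\theta$ and $i$ with $\beta_i=0$. Nothing is assumed about $\hat\alpha_n$, so we measure the error along a direction that $\hat\alpha_n$ cannot affect.

**Theorem 2** (Pötscher). *Let $\hat\theta_n$ be partially sparse. Assume there is an $\alpha$ such that $P_{n,(\alpha,\gamma/\sqrt n)}$ is contiguous with respect to $P_{n,(\alpha,0)}$ for each $\gamma\in\mathbb R^{k_\beta}$. Let the $q\times k$ matrix $A=(A_1,A_2)$, partitioned like $\theta$, satisfy $\operatorname{rank}A_1<\operatorname{rank}A=q$. Let $C_n$ be random sets in $\mathbb R^q$ with $P_{n,\theta}(A\hat\theta_n\in C_n)=1$ for all $\theta$. Then, for all $t\ge0$,*

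$$\liminf_{n\to\infty}\sup_{\theta\in\mathbb R^k}P_{n,\theta}\big(\sqrt n\operatorname{diam}(C_n)\ge t\big)\ge\liminf_{n\to\infty}\inf_{\theta\in\mathbb R^k}P_{n,\theta}(A\theta\in C_n).$$

**Proof.** The rank conditions provide a unit vector $u$ with $u'A_1=0$ and $u'A_2\ne0$. Choose $\gamma$ with $u'A_2\gamma=t$, and put $\theta_n=(\alpha',\gamma'/\sqrt n)'$. If $\hat\beta_n=0$, then

$$\|A\theta_n-A\hat\theta_n\|\ge u'A(\theta_n-\hat\theta_n)=t/\sqrt n.$$

Since $A\hat\theta_n\in C_n$ almost surely,

$$P_{n,\theta_n}\big(\sqrt n\operatorname{diam}(C_n)\ge t\big)\ge P_{n,\theta_n}(A\theta_n\in C_n)-P_{n,\theta_n}(\hat\beta_n\ne0).$$

The last term tends to zero by partial sparsity at $(\alpha',0')'$ and contiguity. ∎

## 6 Summary

- Under contiguity, Pötscher's diameter and directional bounds for confidence sets based on sparse estimators follow at full strength from the finite-sample inequality (5). The argument is a shortened form of his.
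- The directional bound does not need the set to contain the estimator. Its validity for all confidence sets is equivalent to condition (b), a property of the estimation error alone.
- The same comparison covers partially sparse estimators under the contiguity and rank conditions of Theorem 2.
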